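# Exact Asymptotics of Block Magnetizations in Kac's Model with Continuous Symmetry

Claude

*Autonomous unpublished manuscript*

We study spins in $S^{q-1}$, $q\ge2$, in a cube of $\mathbb Z^d$ of side $L\gamma^{-1}$, at any fixed temperature. They interact through a ferromagnetic Kac potential of range $\gamma^{-1}$, whose kernel is bounded, of bounded variation, and Lipschitz at the origin. For blocks of side $\gamma^{-1/2}$ we compute the logarithm of the joint density of the block magnetizations, up to the normalizing constant, with total error $O(L^d\sqrt\gamma)$. The error is uniform in the boundary condition and in the magnetizations, however close to the unit sphere. The error in the renormalization theorem of El Bouanani and Rouleux is larger by a factor of at least $\gamma^{-d}$. We also treat all block sizes above a constant and, for kernels of compact support, conditional laws in infinite volume.

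**KEY WORDS:** Kac's model, block-spin transformation, free energy functional, local limit theorem, continuous symmetry

## INTRODUCTION

Ordered configurations of the XY and Heisenberg models, such as spin waves and vortices, are usually described by a free energy functional of the local magnetization. For interactions of long range $\gamma^{-1}$, this description can be derived from the Gibbs measure by the method of Lebowitz and Penrose (Ref. 16). One averages the spins over blocks of side $\delta\gamma^{-1}$, each containing $N$ sites. The density $\rho(m)$ of the averages is then compared with $\exp[-\beta\gamma^{-d}\mathcal F(m)]$, where $\mathcal F$ is Kac's functional. See Refs. 1, 4, 18 for Ising spins, and Ref. 5 for vector spins in one dimension.

El Bouanani and Rouleux made this comparison for the planar rotator, as the basis of their study of vortices (Ref. 9, Proposition 1.1, for $\delta=\sqrt\gamma$; Ref. 8, Chap. 2, for $\delta=\gamma^\eta$). In a box $\Lambda$ of side $L\gamma^{-1}$, they estimate $\log\rho(m)+\beta\gamma^{-d}\mathcal F(m)$ with the error
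$$g(m)+C|\Lambda|\big(\delta+N^{-1}\log\gamma^{-1}\big),\qquad g(m)=-\tfrac12\sum_x\log(1-|m_x|).\tag{0.1}$$
Their upper bound also contains the free energy of a constant profile. The error (0.1) diverges as $\gamma\to0$, so it determines $\rho$ only on a logarithmic scale.

Finer results are known for Ising spins. Renormalized potentials for small enough blocks are constructed in Refs. 6, 15. Katsoulakis, Plecháč, Rey-Bellet and Tsagkarogiannis (Ref. 13) obtain an error $O(\delta^2)$ per site, and higher corrections, from a cluster expansion. That expansion requires $N\delta$ to be small, whereas $N\delta=\gamma^{(1-d)/2}$ for $\delta=\sqrt\gamma$. For a single block of independent spins, exact asymptotics are given by the saddlepoint approximation (Refs. 7, 10). Uniform versions for real variables are in Refs. 11, 12.

Here we find $\rho$ with a *relative* error tending to zero, and $N\delta$ need not be small. For $\delta=\sqrt\gamma$, every $q\ge2$ and $d\ge1$, and kernels satisfying (1.1) below, we prove
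$$\rho(m)=\text{const}\cdot\exp\big[-\beta\gamma^{-d}\mathcal F_\flat(m)+G(m)+O(L^d\sqrt\gamma)\big].$$
The functional $\mathcal F_\flat(m)$ is the minimum of $\mathcal F$ over profiles with block averages $m$, and $e^{G}$ is a product of saddlepoint factors. Thus the error per site in (0.1) becomes the error per volume $\gamma^{-d}$.

In Sec. 1 we state the results. They include a version of (0.1) in which $\delta$ is replaced by $\delta^2$. This version shows that the true divergence at $|m_x|=1$ is $(q+1)g(m)$, so the coefficient of $g$ in the upper bound of Refs. 8, 9 has to be corrected.

In Sec. 2 we prove a local limit theorem for one block in a non-constant field, uniformly in the strength of the field.

In Sec. 3 we bound the fluctuations of the energy when all block averages are fixed. We adapt to conditioned blocks the decoupling proof of the Hanson–Wright inequality (Ref. 19).

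In Sec. 4 we prove the finite volume results. We tilt the measure at a minimizer, as in Laplace's method for independent random vectors (Ref. 3). For the normalization and for large blocks we borrow two ideas from the theory of the mean field approximation: a net of profiles (Ref. 2), and a splitting of the interaction into parts of low rank and of small norm (Ref. 14).

In Sec. 5 we pass to infinite volume.

## 1. KAC'S HAMILTONIAN AND THE RENORMALIZED FREE ENERGY

Fix $q\ge2$, $d\ge1$, $\beta>0$, and an even bounded function $J\ge0$ on $\mathbb R^d$ such that
$$\int J=1,\qquad \|\nabla J\|_1<\infty,\qquad |J(r)-J(0)|\le \text{const}\,|r|.\tag{1.1}$$
The gradient may be a finite measure, so the normalized indicator of a ball or of a rhombus is allowed. The positive constants $C,c$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $q,d,\beta,J$ unless otherwise stated.

For $0<\gamma\le\frac12$ and $i\in\mathbb Z^d$, let $\square_i=\gamma(i+[0,1)^d)$. As in Ref. 8, the couplings are $J_{ij}=\gamma^{-d}\int_{\square_i}\int_{\square_j}J(r-r')\,dr\,dr'$. They satisfy
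$$0\le J_{ij}\le C\gamma^d,\qquad\sum_jJ_{ij}=1,\qquad\sum_j|J_{ij}-J_{i'j}|\le C\gamma|i-i'|.\tag{1.2}$$

Let $\Lambda$ be a cube of side $L\gamma^{-1}$, $L\ge1$, and let $\sigma^c$ be a spin configuration outside $\Lambda$. We also write $J$ for the matrix $(J_{ij})_{i,j\in\Lambda}$; its operator norm satisfies $\|J\|\le1$. Matrices act on each of the $q$ components, and $|\cdot|$ is the Euclidean norm. The Hamiltonian is
$$H(\sigma)=-\tfrac12\langle\sigma,J\sigma\rangle-\langle h,\sigma\rangle,\qquad h_i=\sum_{j\notin\Lambda}J_{ij}\sigma^c_j .$$
The Gibbs measure is $Z^{-1}e^{-\beta H}d\nu^{\Lambda}$, where $\nu$ is the uniform probability on $S^{q-1}$.

Tile $\mathbb Z^d$ by cubic blocks $x$ of side $\ell$, so that $\Lambda$ is the union of a set $\Lambda^*$ of $M$ blocks. Put $N=\ell^d$ and $\delta=\gamma\ell$, so that $M=(L/\delta)^d$. Let $P$ be the orthogonal projection that averages over each block, and let $Q=1-P$. We identify $m=(m_x)$ with a function constant on blocks. Let $\mathbb B$ be the open unit ball of $\mathbb R^q$. Our object is the Lebesgue density $\rho(m)$, $m\in\mathbb B^{\Lambda^*}$, of $P\sigma$ under the Gibbs measure. We take its continuous version, constructed in Sec. 2.

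For $k\in\mathbb R^q$ let $\phi(k)=\int e^{\langle k,\sigma\rangle}d\nu$ and $d\nu_k=e^{\langle k,\sigma\rangle}d\nu/\phi(k)$. Write $u(k)$ for the mean of $\nu_k$ and $\Gamma(k)$ for its covariance, so that $0<\Gamma(k)\le1$. The entropy $I$ is the Legendre transform of $\log\phi$. It is smooth on $\mathbb B$ and tends to $+\infty$ at the boundary. Its gradient is the inverse of $k\mapsto u(k)$, and $\nabla^2I\ge1$.

Let $f_\beta(u)=-\frac12|u|^2+\beta^{-1}I(u)$. Regard $u\in\mathbb B^\Lambda$ and $\sigma^c$ as functions constant on each $\square_i$, and put $\Lambda_0=\bigcup_{i\in\Lambda}\square_i$. Kac's functional is
$$\begin{aligned}\mathcal F(u)={}&\frac14\int_{\Lambda_0}\!\int_{\Lambda_0}J(r-r')|u(r)-u(r')|^2+\frac12\int_{\Lambda_0}\!\int_{\Lambda_0^c}J(r-r')|u(r)-\sigma^c(r')|^2\\&+\int_{\Lambda_0}\big(f_\beta(u)-\min f_\beta\big).\end{aligned}$$
Expanding the squares gives
$$\beta\gamma^{-d}\mathcal F(u)=\Phi(u)+\text{const},\qquad \Phi(u)=\beta H(u)+\sum_{i\in\Lambda}I(u_i).\tag{1.3}$$
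We define $\mathcal F_\flat(m)=\min_{Pu=m}\mathcal F(u)$, and $\Phi_\flat$ in the same way.

It remains to define the prefactor. Take $N$ independent spins with laws $\nu_{k_i}$, and let $f_N(k_1,\dots,k_N)$ be the density of their average, evaluated at its expectation. Define $\varepsilon_N(k)$, a function of $|k|$ only, by
$$f_N(k,\dots,k)=(N/2\pi)^{q/2}(\det\Gamma(k))^{-1/2}e^{\varepsilon_N(k)}.$$
We shall see that $|\varepsilon_N|\le C/N$ for large $N$. Let $u$ realize $\mathcal F_\flat(m)$ and put $k_i=\nabla I(u_i)$. Let $\bar k_x$ and $\Gamma_x$ be the averages of $k_i$ and $\Gamma(k_i)$ over the block $x$. Set
$$G(m)=\sum_{x\in\Lambda^*}\Big[\frac q2\log\frac N{2\pi}-\frac12\log\det\Gamma_x+\varepsilon_N(\bar k_x)\Big].$$

**Theorem 1.1.** *Assume (1.1). There are $N_0,\delta_0,C,c>0$, depending only on $q,d,\beta,J$, with the following property. For $N\ge N_0$, every $\sigma^c$ and every $m\in\mathbb B^{\Lambda^*}$,*
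$$\log\rho(m)=-\beta\gamma^{-d}\big(\mathcal F_\flat(m)-\min\mathcal F_\flat\big)+G(m)-c_\Lambda+R(m).$$
*The constant $c_\Lambda=\log Z+\min\Phi$ depends on neither $m$ nor $\ell$, and $0\le c_\Lambda\le CL^d\log\gamma^{-1}$. Moreover:*

*(i) If $\delta\le\delta_0$, the minimizer defining $\mathcal F_\flat(m)$ is unique, and*
$$|R(m)|\le C\mathcal E,\qquad \mathcal E=\delta L^d+M\big(\delta^2/N+e^{-cN}\big).$$

*(ii) If $\delta>\delta_0$, then $|R(m)|\le CL^d\log\gamma^{-1}$, whichever minimizer is used in $G$.*

For $\delta=\gamma^\eta$ with fixed $0<\eta<1$, we have $\mathcal E\le C_\eta L^d(\gamma^\eta+\gamma^{d-(2d-2)\eta})$. For $\eta=\frac12$ this is $O(L^d\sqrt\gamma)$. At fixed $L$, it tends to zero for all $\eta$ if $d\le2$, and for $\eta<d/(2d-2)$ if $d\ge3$. In these cases the ratio of $\rho$ to the normalized version of
$$\tilde\rho=\exp\big[-\beta\gamma^{-d}\mathcal F_\flat+G\big]$$
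tends to 1, uniformly in $m$ and $\sigma^c$.

In terms of $\mathcal F$ itself, we obtain the following replacement for (0.1).

**Corollary 1.2.** *Under the assumptions of Theorem 1.1,*
$$\Big|\log\rho(m)+\beta\gamma^{-d}\Big(\mathcal F(m)-\min_{\mathbb B^{\Lambda^*}}\mathcal F\Big)-(q+1)g(m)-\frac{qM}2\log N\Big|\le C|\Lambda|\Big(\delta^2+\frac1N+\gamma^d\log\gamma^{-1}\Big).$$

**Remark.** (1) In Refs. 8, 9 the exterior configuration is averaged too. This makes no difference if $\sigma^c$ is constant on blocks. In general it perturbs $h$ at first order in $\delta$, which is why we keep $\sigma^c$. With either convention the functional is the same up to a term bounded in $m$.

(2) Since $g$ is unbounded, its coefficient $q+1$ is the only possible one. For $q=2$, the upper bound of Refs. 8, 9 therefore needs $3g(m)$ in place of $g(m)$ as $|m_x|\to1$. The term $\delta^2$ is also optimal; see the end of Sec. 4.

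For $d\ge3$ and $\eta\ge d/(2d-2)$ we still get exact asymptotics, in a less explicit form. Let $\nu_N^{m}$ be the measure $\prod_i\nu(d\sigma_i)$ on one block, multiplied by the Dirac mass that fixes the average at $m$ (see Sec. 2). For a field $a$ on the block, put $\Omega(a;m)=\log\int e^{\langle a,\sigma\rangle}d\nu_N^m$. A subscript $x$ on a field denotes its restriction to $x$.

**Theorem 1.3.** *Assume (1.1), $N\ge N_0$ and $\delta\le\delta_0$. For every $\sigma^c$ and $m\in\mathbb B^{\Lambda^*}$, the system $v_x=\nabla_a\Omega\big(\beta(Jv+h)_x;m_x\big)$, $x\in\Lambda^*$, has a unique solution, and*
$$\log\big(Z\rho(m)\big)=\sum_x\Omega\big(\beta(Jv+h)_x;m_x\big)-\frac\beta2\langle v,Jv\rangle+O(\delta L^d).$$

Finally, the thermodynamic limit may be taken before $\gamma\to0$.

**Theorem 1.4.** *Assume (1.1), let $J$ have compact support, and let $0<\eta<1$. There is $r_*=r_*(d,J,\eta)$ with the following property. Let $N\ge N_0$ and $\delta\le\min(\delta_0,\gamma^\eta)$. Let $W\subset\Lambda$ be a union of blocks at distance at least $r_*\gamma^{-1}$ from $\Lambda^c$. Under any infinite volume Gibbs measure, the conditional density of $m_W$ given all the other block magnetizations in $\mathbb Z^d$ is almost surely*
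$$\frac{\tilde\rho(m)}{\int\tilde\rho(m)\,dm_W}\;e^{O(\mathcal E)} .$$
*Here $\tilde\rho$ is computed in $\Lambda$ with an arbitrary $\sigma^c$, and the implied constant also depends on $\eta$.*

## 2. ENTROPY ESTIMATES

As $|k|\to\infty$, the measure $\nu_k$ concentrates at different rates along $k$ and across $k$. We rescale the two directions separately. Let $\bar k=te$, with $t\ge0$ and $|e|=1$, and let $\tau=\max(1,t)$. Let $D$ be multiplication by $\tau$ on $\mathbb Re$ and by $\sqrt\tau$ on $e^\perp$. Put $Y=D(\sigma-e)$, and write $E_k$ for expectation under $\nu_k$.

**Lemma 2.1.** *Uniformly in $\bar k$ and $z\in\mathbb R^q$,*
$$E_{\bar k}e^{|Y|/2}\le C,\qquad |E_{\bar k}e^{i\langle z,Y\rangle}|\le C(1+|z|)^{-(q-1)/2}.$$

**Proof:** For $k\in\mathbb C^q$ we have $\phi(k)=\hat\phi(s)$, where $s^2=\sum k_j^2$ and $\hat\phi(s)$ is a constant multiple of $s^{1-q/2}I_{q/2-1}(s)$. The asymptotics of the modified Bessel functions (Ref. 17, §10.40) give
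$$|\hat\phi(s)|\le C(1+|s|)^{-(q-1)/2}e^{\operatorname{Re}s}\qquad(\operatorname{Re}s\ge0),\tag{2.1}$$
with a matching lower bound for real $s\ge0$.

Put $T=\tau(1-\langle\sigma,e\rangle)$. Then $|Y|^2\le T^2+2T$, so $|Y|\le T+1$. If $t\le1$, then $T\le2$. If $t\ge1$, then $E_{\bar k}e^{T/2}=e^{t/2}\hat\phi(t/2)/\hat\phi(t)\le C$. This proves the first bound.

Write $w=Dz=(w_1,w')\in\mathbb Re\oplus e^\perp$. The modulus in the second bound is $|\hat\phi(s)|/\hat\phi(t)$, where $s=s_1+is_2$ satisfies
$$s_1\ge0,\qquad s_1^2-s_2^2=t^2-|w|^2,\qquad s_1s_2=tw_1 .$$
We have $s_1\le t$: otherwise the last equation gives $|s_2|\le|w|$, which contradicts the middle one. If $t\le1$, the bound follows from (2.1) and $|s|^2\ge|z|^2-1$.

If $t\ge1$, put $p=t-s_1$ and $y=|s_2|/t$. The equations give $|w_1|\le|s_2|$ and $|w'|^2=(t^2-s_1^2)(1+y^2)$. Hence
$$1+|z|^2\le(1+2p)(1+y^2).$$
Also $(1+t)/(1+|s|)\le\min(1+p,\,2/y)$. By (2.1),
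$$\frac{|\hat\phi(s)|}{\hat\phi(t)}\le C\Big(\frac{3+p}{1+y}\Big)^{(q-1)/2}e^{-p}\le C(1+|z|)^{-(q-1)/2}.\qquad\square$$

Keeping the same $D$, let $\chi_k$ be the characteristic function of $D(\sigma-u(k))$ under $\nu_k$. Its covariance is $B_k=D\Gamma(k)D$.

**Lemma 2.2.** *Uniformly in $\bar k$ and in $|k-\bar k|\le6\beta$:*

*(a) $c\le B_k\le C$, $\ |\chi_k(z)|\le e^{-c\min(|z|^2,1)}$, and $\int|\chi_k|^6dz\le C$.*

*(b) The function $\psi_k=\log\chi_k$ is holomorphic on a fixed complex ball about $0$. There it is bounded by $C$, together with its first two derivatives in $k$.*

**Proof:** Take first $k=\bar k$. The integral bound follows from Lemma 2.1, since $3(q-1)>q$. The same lemma gives $|\chi_{\bar k}|^2\le\frac12$ outside a fixed ball. With $Y'$ an independent copy of $Y$,
$$1-|\chi_k(z)|^2=E\big(1-\cos\langle z,Y-Y'\rangle\big).\tag{2.2}$$
Iterating $1-\cos2s\le4(1-\cos s)$, we obtain $1-|\chi_{\bar k}(z)|^2\ge c\min(|z|^2,1)$.

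For general $k$ we have $c\le d\nu_k/d\nu_{\bar k}\le C$. This transfers the exponential moment and, by (2.2), the last inequality. Letting $z\to0$ gives $B_k\ge c$. By Plancherel's theorem, $\int|\chi_k|^6$ is a constant times the squared $L^2$ norm of the threefold convolution of the law of $Y$. So the integral bound transfers too.

For (b), write $\psi_k(z)=\log E_ke^{i\langle z,Y\rangle}-i\langle z,E_kY\rangle$. The exponential moment gives $|E_ke^{i\langle z,Y\rangle}-1|\le\frac12$ on a fixed complex ball. Since $|\sigma|=1$, the first two $k$-derivatives of any expectation $E_kF$ are bounded by $CE_k|F|$. $\square$

We can now define the conditioned measures. Let $N\ge6$, and let $F$ be continuous on $(S^{q-1})^N$. We claim that the image of $F\nu^N$ under averaging has a bounded continuous density.

If $F=\prod_i e^{\langle k_i,\sigma_i\rangle}$, the Fourier transform of the image is integrable, by Lemma 2.1 and Hölder's inequality. Such functions span a dense algebra. The density for $F$ is bounded by $\|F\|_\infty$ times the density for $F=1$, so the claim follows by uniform approximation.

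The value of this density at $m$ is a positive linear functional of $F$. It defines the measure $\nu_N^m$, which is carried by the configurations with average $m$. The continuous version of $\rho$ is
$$\rho(m)=Z^{-1}\int e^{-\beta H}\prod_xd\nu_N^{m_x}.$$

Call a field $(k_1,\dots,k_N)$ with average $\bar k$ *admissible* if $\theta=\max_i|k_i-\bar k|\le6\beta$. For such a field put
$$u_i=u(k_i),\qquad \xi_i=\sigma_i-u_i,\qquad m=\frac1N\sum_iu_i,\qquad\bar\Gamma=\frac1N\sum_i\Gamma(k_i).$$
Let $\pi$ be the probability proportional to $e^{\langle k,\sigma\rangle}\nu_N^m$. It is the product $\bigotimes_i\nu_{k_i}$ conditioned on $\sum_i\xi_i=0$.

**Proposition 2.3.** *There is $N_0\ge24$ such that, for $N\ge N_0$ and every admissible field:*

*(a) $|\varepsilon_N(\bar k)|\le C/N$, and*
$$f_N(k_1,\dots,k_N)=(N/2\pi)^{q/2}(\det\bar\Gamma)^{-1/2}\exp\big[\varepsilon_N(\bar k)+O(\theta^2/N+e^{-cN})\big].$$

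*(b) $\det\bar\Gamma\asymp(1-|m|)^{q+1}$.*

*(c) $|E_\pi\xi_i|\le C(\theta/N+e^{-cN})$ for every $i$.*

*(d) If $A$ contains at most $3N/4$ sites, the law of $\sigma_A$ under $\pi$ is at most $C\bigotimes_{i\in A}\nu_{k_i}$.*

**Proof:** Put $X_i=D\xi_i$. Let $p$ be the density of $\sum X_i$ under the product measure. By Lemma 2.2(a) and Hölder's inequality, for any $n\ge6$ of the factors and any fixed $r>0$,
$$\int_{|z|>r}\prod|\chi_{k_i}|\le Ce^{-c_rn},\qquad\int\prod|\chi_{k_i}|\le Cn^{-q/2}.\tag{2.3}$$

(a) Let $\Psi=N^{-1}\sum\psi_{k_i}$ and $B=D\bar\Gamma D=-\nabla^2\Psi(0)$. Since $\sum(k_i-\bar k)=0$, Taylor's formula and Lemma 2.2(b) give $\Psi-\psi_{\bar k}=O(\theta^2)$ on a fixed complex ball. Hence $B-B_{\bar k}=O(\theta^2)$.

Put $U(w)=\Psi(B^{-1/2}w)+\frac12\sum w_j^2$, and let $\bar U$ be the same function for the constant field $\bar k$. On a fixed complex ball both are bounded, and $U-\bar U=O(\theta^2)$. Their Taylor series start at degree three. For real $w$, their real parts are even and their imaginary parts are odd. So, for real $|w|\le r$ with $r$ small,
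$$|\operatorname{Re}U|\le C|w|^4\le|w|^2/4,\qquad|\operatorname{Im}U|\le C|w|^3 .$$
The same holds for $\bar U$. For $U-\bar U$ the bounds are $C\theta^2|w|^4$ and $C\theta^2|w|^3$.

Let $\Theta=(2\pi N)^{q/2}(\det B)^{1/2}p(0)$. Fourier inversion and (2.3) give
$$\Theta=\Big(\frac N{2\pi}\Big)^{q/2}\int_{|w|\le r}e^{-N|w|^2/2}\,e^{N\operatorname{Re}U}\cos(N\operatorname{Im}U)\,dw+O(e^{-cN}).$$
We use $|\cos s-\cos s'|\le|s-s'|(|s|+|s'|)$. The factor $e^{N\operatorname{Re}U}\cos(N\operatorname{Im}U)$ then differs from 1 by at most
$$C(N|w|^4+N^2|w|^6)e^{N|w|^2/4}.$$
It differs from the same factor for $\bar U$ by at most $\theta^2$ times this bound. Integrating, we get
$$\Theta=1+O(1/N),\qquad\Theta-\bar\Theta=O(\theta^2/N+e^{-cN}),$$
where $\bar\Theta$ corresponds to the constant field. Finally,
$$f_N=N^q(\det D)\,p(0)=(N/2\pi)^{q/2}(\det\bar\Gamma)^{-1/2}\Theta,$$
and $\bar\Theta=e^{\varepsilon_N(\bar k)}$. This proves (a), and also $p(0)\asymp N^{-q/2}$.

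(b) Since $B\asymp1$, we have $\det\bar\Gamma\asymp(\det D)^{-2}=\tau^{-(q+1)}$. On the one hand,
$$1-|m|\le1-\langle m,e\rangle\le\tau^{-1}\max_iE_{k_i}|Y|\le C/\tau .$$
On the other hand, because $q\ge2$,
$$1-|m|\ge\frac1{2N}\sum_i(1-|u_i|^2)=\tfrac12\operatorname{tr}(D^{-1}BD^{-1})\ge c/\tau .$$

(c) By Fourier inversion and (2.3), for a small fixed $r$,
$$p(0)\,E_\pi X_j=(2\pi)^{-q}\int_{|z|\le r}(-i\nabla\psi_{k_j})\,e^{N\Psi}dz+O(e^{-cN}).$$
The left sides sum to zero over $j$. Subtracting the average, we may replace $\psi_{k_j}$ by $V=\psi_{k_j}-\Psi$.

This function is $O(\theta)$ on a complex ball, and its Taylor series starts at degree two. By parity, $|\nabla\operatorname{Re}V|\le C\theta|z|$, $|\nabla\operatorname{Im}V|\le C\theta|z|^2$ and $|\operatorname{Im}\Psi|\le C|z|^3$. The real part of the integrand is therefore bounded in modulus by $C\theta(|z|^2+N|z|^4)e^{-cN|z|^2}$. Its integral is $O(\theta N^{-1-q/2})$. Divide by $p(0)$ and use $\|D^{-1}\|\le1$.

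(d) Let $p'$ be the density of $\sum_{i\notin A}X_i$. The law of $\sigma_A$ has density $p'(-\sum_{i\in A}X_i)/p(0)$ with respect to the product measure. By (2.3), $p'\le CN^{-q/2}$. $\square$

## 3. ENERGY ESTIMATES

We write $\|K\|_2$ for the Hilbert–Schmidt norm. The first lemma is the argument of Ref. 19, applied to vectors.

**Lemma 3.1.** *Let $\zeta_1,\dots,\zeta_n$ be independent centred random vectors such that $Ee^{\langle a,\zeta_x\rangle}\le e^{\alpha|a|^2/2}$ for all $a$. Let $K$ be a symmetric matrix on the direct sum of their spaces, with zero diagonal blocks and $\|K\|\le1/(8\alpha)$. Then $\log Ee^{\langle\zeta,K\zeta\rangle}\le16\alpha^2\|K\|_2^2$.*

**Proof:** For $A\subset\{1,\dots,n\}$, let $K'$ be the $A\times A^c$ part of $K$. The form $\langle\zeta,K\zeta\rangle$ is the average over all $A$ of $4\langle\zeta_A,K'\zeta_{A^c}\rangle$. By Jensen's inequality it suffices to treat one $A$. With $\omega$ an independent standard Gaussian vector,
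$$Ee^{4\langle\zeta_A,K'\zeta_{A^c}\rangle}\le Ee^{8\alpha|K'\zeta_{A^c}|^2}=Ee^{4\sqrt\alpha\langle\omega,K'\zeta_{A^c}\rangle}\le Ee^{8\alpha^2|K'^T\omega|^2}=\det(1-16\alpha^2K'K'^T)^{-1/2}.$$
Conclude with $-\frac12\log(1-s)\le s$ for $0\le s\le\frac14$. $\square$

Independent centred spins $\xi_i$ satisfy the hypothesis with $\alpha=1$, by Hoeffding's lemma, and $|\xi_i|\le2$. So, under any product measure and for symmetric $K$,
$$\log Ee^{\langle\xi,K\xi\rangle}\le4\sum_i|K_{ii}|+C\|K\|_2^2\qquad\text{if }\|K\|\le\tfrac1{16}.\tag{3.1}$$

Now let $N\ge N_0$, and let $k$ be a field on $\Lambda$ that is admissible on every block. Let $\pi$ be the product over blocks of the conditioned measures. Put $\xi_i=\sigma_i-u(k_i)$, $b=E_\pi\xi$ and $\zeta=\xi-b$. Split each block into three parts of at most $\lceil N/3\rceil$ sites. Proposition 2.3(d) applies to the union of any two parts.

**Lemma 3.2.** *There is a constant $\alpha\ge1$ such that $E_\pi e^{\langle a,\zeta\rangle}\le e^{\alpha|a|^2/2}$ for all $a$.*

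**Proof:** By independence it suffices to treat one block. Let $|a|=1$ and $X=\langle a,\xi\rangle$. Apply Hölder's inequality over the three parts, then Proposition 2.3(d), then Hoeffding's lemma. This gives $E_\pi e^{sX}\le Ce^{3s^2/2}$ for all real $s$.

With $X'$ an independent copy, $Ee^{s(X-EX)}\le E\cosh s(X-X')$. For $|s|\ge1$ this is at most $C^2e^{3s^2}$. For $|s|\le1$ it is at most $1+s^2E\cosh(X-X')\le1+C^2e^3s^2$. Both bounds are at most $e^{\alpha s^2/2}$ for large $\alpha$. $\square$

Proposition 2.3(d) loses a constant factor per block, and there are $M$ blocks. The next estimate avoids this loss. Let $K_{xx}$ be the diagonal blocks of $K$, and put
$$[K]=\|K\|_2^2+\sum_i|K_{ii}|+\sum_x\|K_{xx}\|_2,\qquad\kappa=\frac1{432\,\alpha}.$$

**Proposition 3.3.** *If $K$ is symmetric and $\|K\|\le\kappa$, then*
$$\big|\log E_\pi e^{\langle\zeta,K\zeta\rangle}\big|\le C[K],\qquad\big|\log E_\pi e^{\langle\xi,K\xi\rangle}\big|\le C\big([K]+|b|^2\big).$$

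**Proof:** Since $Ee^T\,Ee^{-T}\ge1$, upper bounds for $K$ and $-K$ suffice. Write $K=K^d+K^o$, where $K^d$ is the block diagonal part. Then
$$\begin{aligned}\langle\xi,K\xi\rangle&=\langle\xi,K^d\xi\rangle+\langle\zeta,K^o\zeta\rangle+\big(2\langle K^ob,\zeta\rangle+\langle b,K^ob\rangle\big),\\ \langle\zeta,K\zeta\rangle&=\langle\xi,K^d\xi\rangle+\langle\zeta,K^o\zeta\rangle-\big(2\langle K^db,\zeta\rangle+\langle b,K^db\rangle\big).\end{aligned}$$
Apply Hölder's inequality with exponent 3 to the three terms.

The second term contributes at most $C\|K\|_2^2$ to the logarithm, by Lemmas 3.1 and 3.2.

By Lemma 3.2, the third term contributes at most $C|b|^2$ in the first line. In the second line it contributes at most $C\sum_x\|K_{xx}\|$, because $|b_x|\le C$ by Proposition 2.3(c).

The first term is the sum of the independent variables $T_x=\langle\xi_x,K_{xx}\xi_x\rangle$. Each $T_x$ is a sum of nine quadratic forms, each involving at most two parts of the block. Hölder's inequality, Proposition 2.3(d) and (3.1) give
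$$\log E_\pi e^{sT_x}\le C+Cs\sum_{i\in x}|K_{ii}|+Cs^2\|K_{xx}\|_2^2\qquad\text{if }s\ge0,\ s\|K_{xx}\|\le\tfrac1{144}.$$
If $K_{xx}\ne0$, choose $s=\max\big(3,\,1/(144\|K_{xx}\|_2)\big)$, which is allowed. By Jensen's inequality,
$$\log E_\pi e^{3T_x}\le\frac3s\log E_\pi e^{sT_x}\le C\Big(\|K_{xx}\|_2+\sum_{i\in x}|K_{ii}|+\|K_{xx}\|_2^2\Big).$$
Summing over $x$ completes the proof. $\square$

We next estimate the matrices to which this will be applied.

**Lemma 3.4.** *There is $\delta_0\in(0,1]$ with the following properties. Let $P'$ average over the cells of a partition of $\Lambda$ into sets of diameter at most $\sqrt d\,\delta_0/\gamma$. Then*
$$\beta\|(1-P')J\|\le\kappa,\qquad[J]+[J-P'JP']\le CL^d .$$
*If $\delta\le\delta_0$, then $\beta\|QJQ\|\le\kappa$ and $[QJQ]\le C\delta L^d$.*

**Proof:** By (1.2), the absolute row sums of $(1-P')J$ are at most $C\delta_0$, and its absolute column sums are at most 2. Schur's test bounds its norm by $C\sqrt{\delta_0}$. This fixes $\delta_0$. If $\delta\le\delta_0$, we may take $P'=P$.

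We have $\|J-P'JP'\|_2^2\le\|J\|_2^2\le C\gamma^d|\Lambda|=CL^d$. Both matrices have entries $O(\gamma^d)$. So the other two terms of $[\,\cdot\,]$ are $O(MN\gamma^d)=O(L^d)$.

The matrix $QJ$ has entries $O(\gamma^d)$ and absolute row sums $O(\delta)$. Hence $\|QJQ\|_2^2\le\|QJ\|_2^2\le C\delta L^d$. For $i,j$ in the same block, (1.1) gives $J_{ij}=\gamma^dJ(0)+O(\delta\gamma^d)$, and $Q$ annihilates the constant part. The diagonal blocks of $QJQ$ thus have entries $O(\delta\gamma^d)$, which bounds the remaining terms. $\square$

**Proposition 3.5.** *For all $\delta$ and $m$, we have $0\le\Phi(m)-\Phi_\flat(m)\le C\delta^2|\Lambda|$. If $\delta\le\delta_0$, the minimizer defining $\Phi_\flat(m)$ is unique.*

**Proof:** Let $\delta\le\delta_0$. On $\{Pu=m\}$, the Hessian of $\Phi$ is at least $1-\beta\|QJQ\|\ge\frac12$. This gives uniqueness. The gradient at $u=m$ along this set is $-\beta Q(Jm+h)$, whose entries are $O(\delta)$ by (1.2). Hence
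$$\Phi(m)-\Phi_\flat(m)\le\beta^2|Q(Jm+h)|^2\le C\delta^2|\Lambda|.$$
If $\delta>\delta_0$, use $|H|\le C|\Lambda|$ and the convexity inequality $\sum_{i\in x}I(u_i)\ge NI(m_x)$. $\square$

## 4. ESTIMATES ON THE CANONICAL GIBBS MEASURE

We start with an identity. Let $\tilde H$ be a quadratic polynomial with Hessian $-A$, and let $\tilde\Phi(u)=\beta\tilde H(u)+\sum I(u_i)$. Let $u$ minimize $\tilde\Phi$ under the constraint $Pu=m$. A minimizer exists in $\mathbb B^\Lambda$, since $I$ blows up at the boundary. It satisfies
$$k_i:=\nabla I(u_i)=-\beta\,\partial_i\tilde H(u)+\lambda_x\qquad(i\in x),\tag{4.1}$$
with multipliers $\lambda_x\in\mathbb R^q$. Put $\xi=\sigma-u$. Since $I(u_i)=\langle k_i,u_i\rangle-\log\phi(k_i)$, expanding $\tilde H$ at $u$ gives
$$e^{-\beta\tilde H(\sigma)}=\exp\Big[-\tilde\Phi(u)-\langle\lambda,\xi\rangle+\frac\beta2\langle\xi,A\xi\rangle\Big]\prod_i\frac{d\nu_{k_i}}{d\nu}(\sigma_i).$$
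If $P\sigma=m$, then $P\xi=0$ and $\langle\lambda,\xi\rangle=0$. Therefore
$$\int e^{-\beta\tilde H}\prod_xd\nu_N^{m_x}=e^{-\tilde\Phi(u)}\prod_xf_N(k_x)\;E_\pi e^{\frac\beta2\langle\xi,A\xi\rangle}.\tag{4.2}$$
For an unconstrained minimizer we have $\lambda=0$. With $E$ the expectation under $\bigotimes_i\nu_{k_i}$, we then get
$$\int e^{-\beta\tilde H}d\nu^\Lambda=e^{-\min\tilde\Phi}\,Ee^{\frac\beta2\langle\xi,A\xi\rangle}.\tag{4.3}$$

**Proof of Theorem 1.1:** By (1.3), the remainder is $R(m)=\log(Z\rho(m))+\Phi_\flat(m)-G(m)$.

*Small blocks.* Let $\delta\le\delta_0$. Uniqueness is in Proposition 3.5. Take $\tilde H=H$, so that $k=\beta(Ju+h)+\lambda$. By (1.2), this field is admissible on every block, with $\theta\le\min(2\beta,C\delta)$. Proposition 2.3(a) and (c) give
$$\sum_x\log f_N(k_x)=G(m)+O(\mathcal E),\qquad|b|^2\le CMN(\delta/N+e^{-cN})^2\le C\mathcal E .\tag{4.4}$$
Under $\pi$ we have $\xi=Q\xi$, so $J$ may be replaced by $QJQ$ in (4.2). Proposition 3.3 and Lemma 3.4 give
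$$\big|\log E_\pi e^{\frac\beta2\langle\xi,J\xi\rangle}\big|\le C(\delta L^d+|b|^2)\le C\mathcal E .\tag{4.5}$$
Together with (4.2), this proves (i).

*A net of profiles.* Cut $\Lambda$ by a grid of mesh $\lceil\delta_0/\gamma\rceil$. This gives at most $CL^d$ cells, and Lemma 3.4 applies to their averaging projection $P'$. Choose a $\gamma^{d/2}$-net in the closed unit ball, with at most $(3\gamma^{-d/2})^q$ points. Let $\mathcal W$ be the set of functions that are constant on cells and take values in the net. Then $\log|\mathcal W|\le CL^d\log\gamma^{-1}$.

For each $\sigma$ there is $w\in\mathcal W$ with $|P'\sigma-w|^2\le\gamma^d|\Lambda|=L^d$. Hence
$$e^{-\beta H}\le e^{\beta L^d/2}\sum_{w\in\mathcal W}e^{-\beta H_w},\qquad H_w(\sigma)=H(\sigma)+\tfrac12|P'\sigma-w|^2 .\tag{4.6}$$
For $\tilde H=H_w$ we have $\tilde\Phi\ge\Phi$ and
$$A=J-P'\le J-P'JP',\qquad\tfrac\beta2\|J-P'JP'\|\le\beta\|(1-P')J\|\le\kappa .\tag{4.7}$$
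Moreover $|\partial_iH_w(u)|\le3$, so the field (4.1) is admissible.

*The constant.* Apply Jensen's inequality in (4.3) with $\tilde H=H$. Since $J_{ii}\ge0$, we get $c_\Lambda\ge0$. By (4.3), (4.7), (3.1) and Lemma 3.4, each $w$ satisfies
$$\int e^{-\beta H_w}d\nu^\Lambda\le e^{-\min\Phi+CL^d}.$$
With (4.6), this gives $c_\Lambda\le CL^d\log\gamma^{-1}$.

*Large blocks.* Let $\delta>\delta_0$, so that $M\le CL^d$. For every field admissible on all blocks, $|b|^2\le CM$. If its means have block averages $m$, Proposition 2.3(a) and (b) also give
$$\sum_x\log f_N(k_x)=\frac{qM}2\log N+(q+1)g(m)+O(M)=G(m)+O(M).\tag{4.8}$$
This last relation holds for all $\delta$.

Apply (4.2) to each $H_w$, and use (4.7), (4.8) and Proposition 3.3. Each integral is at most $\exp[-\Phi_\flat(m)+G(m)+CL^d]$. By (4.6), $R(m)\le CL^d\log\gamma^{-1}$.

For the lower bound apply (4.2) to $H$. Two uses of Jensen's inequality, followed by Proposition 3.3, give
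$$\log E_\pi e^{\frac\beta2\langle\xi,J\xi\rangle}\ge\frac\beta2E_\pi\langle\xi,J\xi\rangle\ge-\frac\beta{2\kappa}\log E_\pi e^{-\kappa\langle\xi,J\xi\rangle}\ge-CL^d .$$
Thus $R(m)\ge-CL^d$, and (ii) follows. $\square$

**Proof of Corollary 1.2:** By Proposition 3.5, replacing $\Phi_\flat$ by $\Phi$ on $\mathbb B^{\Lambda^*}$ changes its values, and hence its minimum, by $O(\delta^2|\Lambda|)$. Insert this and (4.8) in Theorem 1.1. In both cases (i) and (ii), $c_\Lambda+|R|\le C(M+L^d\log\gamma^{-1})$. $\square$

**Proof of Theorem 1.3:** Let $\mathcal V=\{v:Pv=m,\ |v_i|\le1\}$. For $v\in\mathcal V$ put $a=\beta(Jv+h)$. Let $\pi_v$ be the probability proportional to $e^{\langle a,\sigma\rangle}\prod_x\nu_N^{m_x}$.

Minimizing $\sum I(u_i)-\langle a,u\rangle$ under $Pu=m$ gives a field $k=a+\lambda$, admissible on every block, whose conditioned measure is $\pi_v$. So Sec. 3 applies to $\pi_v$.

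The system to be solved is $v=E_{\pi_v}\sigma$, and any solution lies in $\mathcal V$. The derivative of $E_{\pi_v}\sigma$ with respect to $a$ is the covariance of $\pi_v$. It annihilates fields constant on blocks, and its norm is at most $\alpha$ by Lemma 3.2. So $v\mapsto E_{\pi_v}\sigma$ maps the closed convex set $\mathcal V$ into itself, with Lipschitz constant at most $\alpha\beta\|QJQ\|<1$. It has a unique fixed point $v$.

At this point $\zeta=\sigma-v$ is centred and satisfies $\zeta=Q\zeta$. Moreover,
$$-\beta H(\sigma)=\langle a,\sigma\rangle-\frac\beta2\langle v,Jv\rangle+\frac\beta2\langle\zeta,QJQ\zeta\rangle .$$
Integrate the exponential of this identity. The first bound of Proposition 3.3 and Lemma 3.4 give the error $O(\delta L^d)$. $\square$

**Remark.** The term $\delta^2$ in Corollary 1.2 cannot be improved, even by changing the additive constant. Put $\Delta=\Phi-\Phi_\flat$. For $\delta\le\delta_0$, the expression inside the absolute value equals $\Delta(m)+\text{const}+O(M)$.

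If all $|m_x|\to1$, then $\Delta(m)\to0$. Indeed, $Pu=m$ forces $N^{-1}\sum_{i\in x}|u_i-m_x|^2\le1-|m_x|^2$, and $I$ is convex.

At $m=0$, the trial profile $u=sQh$, with a small fixed $s>0$, gives $\Delta(0)\ge c|Qh|^2$. Take $\sigma^c\equiv e$ and fix a large cube $\Lambda_0$. Then $h_i$ is the average over $\square_i$ of $h_0e$, where $h_0=J*1_{\Lambda_0^c}$. The function $h_0$ is Lipschitz. It is not constant on $\Lambda_0$, since it is small at the centre and at least $\frac12$ on the boundary. By Rademacher's theorem and dominated convergence, as $\delta\to0$ and $\ell\to\infty$,
$$\gamma^d\delta^{-2}|Qh|^2\to\frac1{12}\int_{\Lambda_0}|\nabla h_0|^2>0 .$$
So if $\delta\to0$ and $N\delta^2\to\infty$, the expression varies with $m$ by at least $c_L\delta^2|\Lambda|$.

## 5. THE THERMODYNAMIC LIMIT

The estimates above are uniform in $\sigma^c$. To prove Theorem 1.4, it remains to show that $\sigma^c$ has little influence on conditional densities far from the boundary.

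**Proof of Theorem 1.4:** Let $J$ vanish for $|r|>r_J$. Write $x\sim y$ if the blocks $x,y$ are at distance at most $(r_J+\sqrt d)/\gamma$. Blocks that are not related in this way do not interact. Since $\delta\le1$, the blocks $y\sim x$ contain at most $C\gamma^{-d}$ sites in total. Let $n=\lceil2(d+1)/\eta\rceil$. Choose $r_*$ so large that $W$ and $\Lambda^c$ are at least $2n+2$ steps apart in this graph.

Let $u,u'$ be the constrained minimizers for two sets of data $(m,\sigma^c)$ and $(m',\sigma'^c)$. Extend each by its boundary condition, and put
$$e_x=\Big(\frac1N\sum_{i\in x}|u_i-u'_i|^2\Big)^{1/2}\le2 .$$
Suppose that $x\in\Lambda^*$ and $m_x=m'_x$. By $\nabla^2I\ge1$ and (4.1), with $J$ acting here on $\mathbb Z^d$,
$$|u_x-u_x'|^2\le\langle k_x-k_x',u_x-u_x'\rangle=\beta\big\langle(QJ(u-u'))_x,\,u_x-u_x'\big\rangle .$$
Each row of $QJ$ has squared Euclidean norm at most $C\delta\gamma^d$. The Cauchy–Schwarz inequality therefore gives
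$$e_x\le C\sqrt\delta\,\max_{y\sim x}e_y .\tag{5.1}$$
This also holds on exterior blocks where the boundary conditions agree, since there $e_x=0$.

Next, (4.1) gives $\log f_N(k_x)=\Omega(a_x;m_x)+\sum_{i\in x}I(u_i)-\langle a_x,u_x\rangle$, where $a=\beta(Ju+h)$. Hence, by (4.2) and (4.5),
$$\log(Z\rho(m))=\sum_{x\in\Lambda^*}S_x+O(\mathcal E),\qquad S_x=\Omega(a_x;m_x)-\frac\beta2\sum_{i\in x,\,j\in\Lambda}J_{ij}\langle u_i,u_j\rangle .$$
The function $\Omega$ is 1-Lipschitz in $a$ for the norm $\sum_i|a_i|$. So $|S_x-S_x'|\le CN\max_{y\sim x}e_y$ whenever $m_x=m'_x$. If $x$ is at least $n+1$ steps from every block where the data differ, we can iterate (5.1) $n$ times and obtain
$$|S_x-S_x'|\le C_\eta N\delta^{n/2}\le C_\eta N\gamma^{d+1}.\tag{5.2}$$

Now let $m=m'$ outside $W$, and consider
$$\log\frac{\rho(m\,|\,\sigma^c)\,\rho(m'\,|\,\sigma'^c)}{\rho(m'\,|\,\sigma^c)\,\rho(m\,|\,\sigma'^c)}.$$
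The partition functions cancel. Each block of $\Lambda$ is at least $n+1$ steps from $W$ or from $\Lambda^c$. In the first case, pair its four terms $S_x$ by equal boundary condition. In the second case, pair them by equal magnetization. By (5.2), the logarithm is $O(\gamma L^d+\mathcal E)=O(\mathcal E)$.

It follows that the conditional densities of $m_W$ given $m_{\Lambda\setminus W}$, for any two boundary conditions, have ratio $e^{O(\mathcal E)}$. By Theorem 1.1(i), each of them equals $e^{O(\mathcal E)}\tilde\rho/\int\tilde\rho\,dm_W$, whichever boundary condition is used in $\tilde\rho$.

By the DLR equations, these are the conditional densities of $m_W$ given $m_{\Lambda\setminus W}$ and $\sigma_{\Lambda^c}$ under any infinite volume Gibbs measure. Average over $\sigma_{\Lambda^c}$, given the block magnetizations outside $W$. The two-sided bound is preserved. $\square$

## REFERENCES

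1. G. Alberti, G. Bellettini, M. Cassandro and E. Presutti, Surface tension in Ising systems with Kac potentials. *J. Stat. Phys.* **82**:743–796 (1996).
2. A. Basak and S. Mukherjee, Universality of the mean-field for the Potts model. *Probab. Theory Relat. Fields* **168**:557–600 (2017).
3. E. Bolthausen, Laplace approximations for sums of independent random vectors. *Probab. Theory Relat. Fields* **72**:305–318 (1986).
4. A. Bovier and M. Zahradník, The low-temperature phase of Kac-Ising models. *J. Stat. Phys.* **87**:311–332 (1997).
5. P. Buttà and P. Picco, Large-deviation principle for one-dimensional vector spin models with Kac potentials. *J. Stat. Phys.* **92**:101–150 (1998).
6. M. Cassandro and E. Presutti, Phase transitions in Ising systems with long but finite range interactions. *Markov Process. Relat. Fields* **2**:241–262 (1996).
7. H. E. Daniels, Saddlepoint approximations in statistics. *Ann. Math. Statist.* **25**:631–650 (1954).
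8. H. El Bouanani, Doctoral thesis, Université du Sud Toulon-Var and Centre de Physique Théorique, Marseille.
9. H. El Bouanani and M. Rouleux, Vortices and magnetization in Kac's model. *J. Stat. Phys.* **128**:741–770 (2007); arXiv:math-ph/0606052.
10. R. Gatto, Saddlepoint approximations to the distribution of the total distance of the multivariate isotropic and von Mises–Fisher random walks. *Math. Methods Statist.* **26**:20–36 (2017).
11. N. Grunewald, F. Otto, C. Villani and M. G. Westdickenberg, A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Stat.* **45**:302–351 (2009).
12. J. L. Jensen, Uniform saddlepoint approximations. *Adv. Appl. Probab.* **20**:622–634 (1988).
13. M. A. Katsoulakis, P. Plecháč, L. Rey-Bellet and D. K. Tsagkarogiannis, Coarse-graining schemes and a posteriori error estimates for stochastic lattice systems. *ESAIM Math. Model. Numer. Anal.* **41**:627–660 (2007); arXiv:math/0608007.
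14. F. Koehler, H. Lee and A. Risteski, Sampling approximately low-rank Ising models: MCMC meets variational methods. *Proceedings of the 35th Conference on Learning Theory* (2022).
15. C. Külske, On the Gibbsian nature of the random field Kac model under block-averaging. *J. Stat. Phys.* **104**:991–1012 (2001).
16. J. L. Lebowitz and O. Penrose, Rigorous treatment of the van der Waals–Maxwell theory of the liquid-vapor transition. *J. Math. Phys.* **7**:98–113 (1966).
17. F. W. J. Olver et al. (eds.), *NIST Handbook of Mathematical Functions* (Cambridge University Press, 2010).
18. E. Presutti, *Scaling Limits in Statistical Mechanics and Microstructures in Continuum Mechanics* (Springer, 2009).
19. M. Rudelson and R. Vershynin, Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82 (2013).
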